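\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dual attainment and cash saving in portfolio optimization\\ with a target wealth distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
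\maketitle

\begin{abstract}
Guo, Langren\'e, Loeper and Ning proved a duality formula for the problem of steering a portfolio towards a target distribution, with a convex running cost and a continuous terminal penalty. We prove duality together with the existence of a dual maximizer. The cost need only be Borel with power growth, the Sharpe ratio Borel and bounded, and the penalty convex. A maximizer exists whenever the penalty is finite. For penalties that take the value $+\infty$, such as an exact terminal constraint, it exists as soon as one feasible portfolio saves cash, and this condition is sharp. For a constant Sharpe ratio and a class of smooth costs, we determine exactly which targets admit a maximizer.
\end{abstract}

\section{Introduction}

Mean--variance analysis \citep{Mar52} describes terminal wealth by two numbers. An investor may prefer to name its entire distribution. In a complete market, \citet{Dyb88} found the cheapest payoff with a given distribution, and \citet{BCV15} showed how such payoffs arise from utility maximization. These works attach no cost to the way in which the distribution is reached.

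With a running cost, the question becomes one of optimal transport along semimartingales. Duality for such problems was proved by \citet{MT06} for a controlled drift, and by \citet{TT13} for a controlled drift and diffusion. \citet{HT19} gave a Fokker--Planck treatment of the martingale case, and \citet{HL26} allow jumps and lower semicontinuous convex costs. \citet{GLLN20} applied this approach to portfolio choice, where the drift of the wealth cannot exceed the Sharpe ratio times its volatility. Their Theorem~1 writes the value as a supremum over potentials when the terminal penalty is continuous, and their Corollary~2 does the same for an exact constraint. Their algorithm then searches for a maximizing potential, whose existence is not established. The recent convergence theorem of \citet{BDKR26} also takes such a potential as a hypothesis.

Dual attainment is delicate even for one-period martingale transport \citep{BNT17}. With a controlled diffusion, \citet{Dau22} obtains a multiplier for a scalar constraint on the terminal law, and \citet{CCLR26} obtain multipliers for finitely many price constraints. For a fully prescribed law, \citet{HLMPT26} prove attainment for the Schr\"odinger--Bass cost, which has an unconstrained drift and an explicit value function. The general theorem of \citet{BPRS25} for weak transport requires a finite cost for every law with bounded density with respect to the target. Absence of arbitrage rules this out for portfolios, since the target conditioned on making a profit cannot be reached.

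The contribution of this paper is a duality theorem with attainment for the portfolio problem (Theorem~\ref{thm:main}). It needs no continuity of the data and no convexity of the running cost. It covers every finite convex penalty. For a general convex penalty and a deterministic initial wealth, the only condition is that some feasible portfolio does not always use the largest drift available to it. Corollary~\ref{cor:sharp} shows that this condition is sharp, and Theorem~\ref{thm:class} settles the remaining targets in a market with constant Sharpe ratio. We know of no earlier attainment result for a fully prescribed law under a Sharpe ratio constraint with a general running cost. In exchange, we assume a bounded Sharpe ratio, an upper bound on the cost that matches its coercivity, and the corresponding moments of the initial law.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:dual} proves the duality theorem, and Section~\ref{sec:const} treats a constant Sharpe ratio. The technical constructions are in the appendices.

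\section{Problem Formulation}\label{sec:form}

Fix exponents $q\ge1$ and $1<p<2q$, and put
\[
w(x)=1+(x^-)^p+(x^+)^{2q}.
\]
We write $\ip{\psi}{\gamma}=\int\psi\,d\gamma$. Let $\cM$ be the cone of nonnegative Borel measures $\gamma$ on $\R$ with $\ip{w}{\gamma}<\infty$, and let $\cP$ be the set of probability measures in $\cM$. The letter $K$ denotes a finite positive constant that may change from line to line.

\subsection{Portfolio optimization with a target distribution}

The interest rate is zero, and $\nu(t,x)\ge0$ is the largest Sharpe ratio in the market, written $\|\nu_t\|$ by \citet{GLLN20}. We use their description of a portfolio by the drift $b$ and the variance rate $a$ of its wealth.

\begin{defn}
A \emph{strategy} is a process
\begin{equation}\label{eq:sde}
dX_t=b_t\,dt+\sqrt{a_t}\,dW_t,\qquad c_t:=\nu(t,X_t)\sqrt{a_t}-b_t\ge0,\qquad t\in[0,1],
\end{equation}
on some filtered probability space satisfying the usual conditions, where $W$ is a Brownian motion and $b$ and $a\ge0$ are progressively measurable. Its cost is
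\[
I(X)=\E\int_0^1F(t,X_t,b_t,a_t)\,dt.
\]
It is \emph{admissible} if $\E w(X_0)<\infty$ and $I(X)<\infty$. Strategies on subintervals are defined in the same way.
\end{defn}

The process $c$ is the rate of cash saving. To \emph{hold cash} is to take $a=b=0$. To \emph{withdraw} is to move down at constant speed with $a=0$. The filtration may be larger than that of $W$, so strategies can be mixed by tossing an independent coin.

For $\rho,\eta\in\cP$, let $J(\rho,\eta)$ be the infimum of $I(X)$ over strategies with $X_0\sim\rho$ and $X_1\sim\eta$. Fix an initial law $\rho_0$ and write $J(\eta)=J(\rho_0,\eta)$. By mixing, $J$ is convex. We call $\eta$ \emph{attainable} if $J(\eta)<\infty$. The penalty for missing the target $\bar\rho_1$ is written $C(\eta)$.

\begin{problem}\label{prob}
Find $V=\inf_{\eta\in\cP}\{J(\eta)+C(\eta)\}$.
\end{problem}

A strategy is \emph{feasible} if it is admissible, starts from $\rho_0$, and its terminal law has a finite penalty. The \emph{exact constraint} is the penalty equal to $0$ at $\bar\rho_1$ and to $+\infty$ elsewhere.

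When $F$ is convex and lower semicontinuous in $(b,a)$, this is the Fokker--Planck problem of \citet{GLLN20}, posed over measures. Indeed, conditioning $(b_t,a_t)$ on $X_t$ gives a solution of the Fokker--Planck equation, with no greater cost by Jensen's inequality. Conversely, a weakly continuous probability solution with integrable coefficients is the family of marginals of a solution of the martingale problem \citep[Theorem~2.5]{Tre16}.

\subsection{Assumptions}

The following two assumptions are in force in all that follows.

\begin{assumption}\label{as:F}
The function $\nu$ is Borel and bounded. The cost $F$ is Borel and nonnegative on the set $\{a\ge0,\ b\le\nu(t,x)\sqrt a\}$, where it satisfies
\[
K^{-1}(|b|^p+a^q)-K\le F(t,x,b,a)\le K\bigl(w(x)+|b|^p+a^q\bigr).
\]
\end{assumption}

\begin{assumption}
We have $\rho_0\in\cP$, and $C:\cP\to[0,+\infty]$ is convex.
\end{assumption}

The coercivity condition of \citet{GLLN20} is the lower bound with $p=q$. We record two basic facts. The first expresses the absence of arbitrage.

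\begin{lem}\label{lem:na}
Let $X$ be admissible. Then $\E\sup_tw(X_t)<\infty$. There is a probability $\Q\sim\PP$ under which $X$ is a supermartingale and such that, for every stopping time $T\le1$, every $\kappa>1$ and every $Y\ge0$,
\begin{equation}\label{eq:holder}
\E_\Q[Y\mid\cF_T]\le K_\kappa\,\E[Y^\kappa\mid\cF_T]^{1/\kappa}.
\end{equation}
In particular, the following hold on any event $A\in\cF_T$.
\begin{enumerate}
\item[(i)] If $X_1\ge y$ a.s.\ on $A$, then $X_t\ge y$ for all $t\in[T,1]$ on $A$.
\item[(ii)] If $X_1\ge X_T$ a.s.\ on $A$, then $X$ is constant on $[T,1]$ on $A$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:na}.
\end{proof}

The second bounds the cost of a fair bet followed by a withdrawal.

\begin{lem}\label{lem:bet}
\textup{(i)} Let $(Z_0,Z,Y)$ be random variables with $\E[Z-Z_0\mid Z_0]=0$ and $Y\le Z$, and let $0\le t<t+2\tau\le1$. A strategy with $X_t\sim Z_0$ can be continued on $[t,t+2\tau]$ so that $X_{t+2\tau}\sim Y$, at a cost of at most
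\begin{equation}\label{eq:bet}
K\,\E\bigl[\tau w(Z_0)+\tau^{1-q}|Z-Z_0|^{2q}+\tau^{1-p}(Z-Y)^p\bigr].
\end{equation}
Here $K$ depends only on $p$, $q$ and the constant in Assumption~\ref{as:F}.

\textup{(ii)} Let $\rho\in\cP$ be carried by $[x_1,\infty)$. There is a constant $K=K(\rho,x_1)$ such that $J(\rho,\eta)\le K\ip{w}{\eta}$ for all $\eta\in\cP$ with $\int\max(z-x_1,-1)\,\eta(dz)\le0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:bet}.
\end{proof}

\section{Duality}\label{sec:dual}

We first construct a function that separates the cost from the penalty, under a condition on terminal laws. We then express that condition in terms of cash saving and deduce the duality theorem.

\subsection{Convex Separation}

The main technical step says that a strategy can be made to end near finitely many points, with almost no loss.

\begin{prop}\label{prop:approx}
Let $\psi:\R\to[-\infty,\infty)$ be Borel with $\psi\le Kw$. Let $X$ be admissible with initial law $\rho$ and $\E\psi(X_1)>-\infty$. Suppose that $X_0\ge y_0$ a.s.\ for some $y_0$ with $\psi(y_0)>-\infty$. Then for every $\eps>0$ there are $\delta>0$, points $z_1,\dots,z_n$, and positive weights $m_i$ with sum one, such that
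\[
\sum_im_i\psi(z_i)\ge\E\psi(X_1)-\eps
\qquad\text{and}\qquad
J\Bigl(\rho,\sum_im_i\gamma_i\Bigr)\le I(X)+\eps
\]
for all probability measures $\gamma_i$ carried by $(z_i-\delta,z_i]$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

This plays the role of the continuity hypothesis (C) of \citet{BPRS25}. A correction on a short final interval is also used by \citet[Lemma~4.1]{HLMPT26}, who speed up the process and then add a drift of either sign. Both operations can violate \eqref{eq:sde}, so a different construction is needed.

Let $x_*=\inf\operatorname{supp}\rho_0$.

\begin{defn}
A law $\eta$ \emph{has a reserve} if $\eta=(1-s)\eta'+s\zeta$, where $s\in(0,1]$, $\eta'$ is attainable, and $\zeta\in\cP$ is carried by $(-\infty,x_*)$.
\end{defn}

This requires $x_*>-\infty$. Any such $\zeta$ is reached by withdrawing. Hence $\zeta$ itself has a reserve, and every law with a reserve is attainable.

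We shall separate both with and without the running cost. For $\lambda\in\{0,1\}$, let $J_\lambda=\lambda J$ on attainable laws and $J_\lambda=+\infty$ elsewhere, and put $V_\lambda=\inf_\cP(J_\lambda+C)$.

\begin{prop}\label{prop:sep}
Suppose that $C$ is finite on all of $\cP$, or that it is finite at some law with a reserve. Then $V_\lambda<\infty$, and there is a Borel function $\psi:\R\to[-\infty,\infty)$ with $\psi\le Kw$ such that
\begin{equation}\label{eq:sep}
V_\lambda-C(\eta)\le\ip{\psi}{\eta}\le J_\lambda(\eta)\qquad\text{for all }\eta\in\cP.
\end{equation}
It is upper semicontinuous at all but countably many points.
\end{prop}

\begin{proof}
In both cases some attainable law has a finite penalty, so $0\le V_\lambda<\infty$.

\emph{Step 1: an additive functional.} Extend $J$, $J_\lambda$ and $C$ to $\cM$ by positive homogeneity, with value $0$ at $0$. The extensions are subadditive. Put
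\[
G(\gamma)=V_\lambda\gamma(\R)-C(\gamma),\qquad
H(\gamma)=\inf\{J_\lambda(\gamma+\eta)-G(\eta):\ \eta\in\cM,\ C(\eta)<\infty\}.
\]
Both are positively homogeneous, $G$ is superadditive, and $G\le J_\lambda$. It follows that $G\le H\le J_\lambda$. We claim that
\begin{equation}\label{eq:H}
H(\gamma)\le K\ip{w}{\gamma}.
\end{equation}
By homogeneity it is enough to consider $\ip{w}{\gamma}=\delta$ for one small $\delta>0$, and to find $\eta$ for which $J(\gamma+\eta)+C(\eta)$ is bounded independently of $\gamma$.

If $C$ is finite at a law $\eta=(1-s)\eta'+s\zeta$ with a reserve, use this $\eta$. The function $\max(z-x_*,-1)$ has a strictly negative integral under $\zeta$ and is bounded above by $Kw$. For small $\delta$, Lemma~\ref{lem:bet}(ii) therefore applies to the normalization of $s\zeta+\gamma$. This gives
\[
J(\gamma+\eta)\le(1-s)J(\eta')+K\ip{w}{s\zeta+\gamma}.
\]
If $C$ is finite everywhere, choose $x_1$ with $s=\rho_0([x_1,\infty))>0$ and take
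\[
\eta=\rho_0|_{(-\infty,x_1)}+(s-\gamma(\R))\delta_{x_1-1}.
\]
Then $C(\eta)$ is bounded by subadditivity. To reach $\gamma+\eta$ at bounded cost, hold cash on $\{X_0<x_1\}$ and use Lemma~\ref{lem:bet}(ii) on the complement. This proves \eqref{eq:H}. In particular $H<\infty$, and $H$ is subadditive by its definition.

The sandwich theorem for cones \citep[Section~1.2]{FL81} states the following. If $G\le H$ are positively homogeneous maps from a convex cone to $[-\infty,\infty)$, vanishing at $0$, with $G$ superadditive and $H$ subadditive, then an additive, positively homogeneous map lies between them. We obtain such a map $\Lambda:\cM\to[-\infty,\infty)$ with
\begin{equation}\label{eq:Lambda}
G\le\Lambda\le J_\lambda,\qquad\Lambda(\gamma)\le K\ip{w}{\gamma}.
\end{equation}

\emph{Step 2: the function $\psi$.} For an interval $E$, let $\Theta(E)=\sup\{\Lambda(\gamma):\gamma\in\cP,\ \gamma(E)=1\}$. Define
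\[
\psi(z)=\inf_{\delta>0}\Theta\bigl((z-\delta,z]\bigr),\qquad
\bar\psi(z)=\inf_{\delta>0}\Theta\bigl((z-\delta,z+\delta)\bigr).
\]
Then $\Lambda(\delta_z)\le\psi(z)\le\bar\psi(z)\le Kw(z)$, and $\bar\psi$ is upper semicontinuous.

The set $N=\{\psi<\bar\psi\}$ is countable. Indeed, for $z\in N$ there are rationals $r<z$ and $r'$ with $\Theta((r,z])<r'<\bar\psi(z)$. Two points $z<z'$ cannot share the pair $(r,r')$, because $(r,z']$ would be a neighbourhood of $z$ and this would give $\bar\psi(z)<r'$. Hence $\psi$ is Borel, and it is upper semicontinuous at every point outside $N$.

\emph{Step 3: the lower bound.} We show that $\Lambda(\gamma)\le\ip{\psi}{\gamma}$ on $\cM$. Divide $[-R,R)$ into $n$ equal intervals, and let $g_n=\Theta(E)$ on each such interval $E$. By additivity,
\[
\Lambda(\gamma)\le\int_{[-R,R)}g_n\,d\gamma+K\int_{\R\setminus[-R,R)}w\,d\gamma.
\]
The $g_n$ are uniformly bounded above and $\limsup_ng_n\le\bar\psi$. Fatou's lemma, followed by $R\to\infty$, gives $\Lambda(\gamma)\le\ip{\bar\psi}{\gamma}$. This proves the claim when $\gamma(N)=0$. If $\gamma$ is carried by $N$, split off finitely many atoms, use $\Lambda(\delta_z)\le\psi(z)$ for them and \eqref{eq:Lambda} for the remainder, and pass to the limit. Additivity gives the general case. The first inequality in \eqref{eq:sep} follows, since $G\le\Lambda$.

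\emph{Step 4: the upper bound.} Let $X$ be admissible with $X_0\sim\rho_0$ and $\E\psi(X_1)>-\infty$. We must show that $\E\psi(X_1)\le\lambda I(X)$. Take $y$ with $\psi(y)>-\infty$ such that $A=\{X_0\ge y\}$ has positive probability, and let $\rho^y=\rho_0|_{(-\infty,y)}$.

Apply Proposition~\ref{prop:approx} to $X$ conditioned on $A$. By the definition of $\psi$, we can choose the $\gamma_i$ with $\Lambda(\gamma_i)\ge\psi(z_i)-\eps$. Holding cash outside $A$, we find
\[
\E[\psi(X_1)\one_A]-2\eps+\Lambda(\rho^y)
\le\Lambda\Bigl(\PP(A)\sum_im_i\gamma_i+\rho^y\Bigr)
\le\lambda\bigl(I(X)+\eps+K\ip{w}{\rho^y}\bigr).
\]
If $C$ is finite at a law with a reserve, Step~3 shows that $\psi$ is integrable under that law. We can then take $y<x_*$. In this case $\rho^y=0$, and letting $\eps\to0$ ends the proof.

If $C$ is finite everywhere, then so are $\Lambda$ and $\psi$, and we let $y\to-\infty$. It remains to check that $\Lambda(\rho^y)\to0$. With $K$ as in \eqref{eq:Lambda}, the map $\Lambda'=K\ip{w}{\cdot}-\Lambda$ is finite, additive and nonnegative, hence monotone. Choose a positive nonincreasing function $h$ with $h(-\infty)=\infty$ and $h\rho_0\in\cM$. Then $0\le\Lambda'(\rho^y)\le\Lambda'(h\rho_0)/h(y)\to0$. Since $\ip{w}{\rho^y}\to0$ as well, the proof is complete.
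\end{proof}

\subsection{Cash Saving}

\begin{defn}\label{def:save}
An admissible strategy with $X_0\sim\rho_0$ \emph{saves cash} if $\PP(X_1<x_*)>0$ and
\[
\E\Bigl[\one_{\{X_0\le x\}}\int_0^1c_t\,dt\Bigr]>0\qquad\text{whenever }\PP(X_0\le x)>0.
\]
\end{defn}

For $\rho_0=\delta_{x_0}$, this says only that $b_t<\nu(t,X_t)\sqrt{a_t}$ on a set of positive $dt\otimes d\PP$ measure. The condition $\PP(X_1<x_0)>0$ is then automatic, by Lemma~\ref{lem:na}(ii).

A reserve is set aside at time zero, whereas saving may occur late and only on a rare event. The two notions nevertheless agree.

\begin{prop}\label{prop:save}
A law has a reserve if and only if it is the terminal law of a strategy that saves cash.
\end{prop}

\begin{proof}
If $\eta=(1-s)\eta'+s\zeta$ has a reserve, mix a strategy that reaches $\eta'$ with a withdrawal from $X_0$ to an independent sample of $\zeta$. The mixture saves cash.

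Conversely, let $X$ be admissible with $X_0\sim\rho_0$ and $\PP(X_1<x_*)>0$, and suppose that its terminal law $\eta$ has no reserve. We find $\bar x\le+\infty$ such that $\PP(X_0\le\bar x)>0$ and $c=0$ a.e.\ on $\{X_0\le\bar x\}$.

\emph{Step 1: $X$ maximizes an expected utility.} Let $\eta^0$ and $\eta^1$ be $\eta$ conditioned on $(-\infty,x_*)$ and on $[x_*,\infty)$. The second set has positive mass because $\eta$ has no reserve. Put
\begin{equation}\label{eq:segment}
\eta^s=(1-s)\eta^0+s\eta^1,\qquad s\in[0,1],
\end{equation}
so that $\eta=\eta^{s_0}$ for some $s_0\in(0,1)$. For $s>s_0$ the law $\eta^s$ is unattainable, since $\eta$ is a proper mixture of $\eta^s$ and $\eta^0$.

Apply Proposition~\ref{prop:sep} with $\lambda=0$ and with the penalty equal to $1-s$ at $\eta^s$ and to $+\infty$ off this segment. This is allowed because $\eta^0$ has a reserve. Here $V_0=1-s_0$. We get a function $\psi$ with $\ip{\psi}{\eta^s}\ge s-s_0$ and with nonpositive integral under every attainable law. Thus $X$ maximizes $\E\psi(X_1)$ among admissible strategies from $\rho_0$, the maximum is $0$, and
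\[
\ell:=\inf\{z:\psi(z)>-\infty\}<x_*,\qquad m:=\sup\psi\in(0,\infty].
\]
Write $M_t=\E[\psi(X_1)\mid\cF_t]$.

\emph{Step 2: a supporting line.} For $t<1$, let $U(t,x)$ be the supremum of $\E\psi(X'_1)$ over admissible strategies $X'$ started from $x$ at any time $t'\in(t,1)$. It is nonincreasing in $t$, and $U(t,x)\ge\psi(z)$ for $z\le x$. It is also nondecreasing and concave in $x$. Indeed, since $t'>t$, there is time to place a withdrawal or a two-point fair bet (Lemma~\ref{lem:bet}) in front of any given strategies.

For each $x$ we have $M_t\ge U(t,x)$ a.s.\ on $\{X_t\ge x\}$. Otherwise, on some event in $\cF_t$, we could withdraw to $x$ and switch to a fixed better strategy, contradicting Step~1. In particular $U(0,x_*)<\infty$. As $\ell<x_*$, concavity shows that $U(0,\cdot)<\infty$ everywhere. So each $U(t,\cdot)$ is finite and continuous on $(\ell,\infty)$, and $M_t\ge U(t,X_t)$ on $\{X_t>\ell\}$. On the other hand, conditioning on $\cF_r$ (see Appendix~\ref{app:sel}) gives $M_r\le U(t,X_r)$ for $t<r<1$.

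Let $\Gamma_t=\{X_t>\ell,\ M_t<m\}$. On this event the left derivative $h_t$ of $U(t,\cdot)$ at $X_t$ is finite. It is strictly positive because $U(t,X_t)<m=\sup_xU(t,x)$. Concavity now yields
\begin{equation}\label{eq:support}
M_r-M_t\le h_t\,(X_r-X_t)\qquad\text{on }\Gamma_t,\quad t<r<1.
\end{equation}

\emph{Step 3: there is no saving on $\Gamma_t$.} Let $\theta=\min(1,c/\sqrt a)$ where $a>0$, and $\theta=0$ elsewhere. Fix $t<1$ and $\eps>0$. Let $\xi$ be the stochastic exponential of $\int_t^\cdot\theta\,dW$, stopped at the first time $S$ at which it equals $1+\eps$.

For $A\in\cF_t$, consider the measure $(\one_A\xi_r+\one_{A^c})\PP$. Its density is bounded, and it raises the drift of $X$ by at most $\theta\sqrt a\le c$. By Assumption~\ref{as:F}, $X$ remains an admissible strategy from $\rho_0$. Step~1 therefore gives $\E[\xi_rM_r\mid\cF_t]\le M_t$, that is,
\[
\E[(1+\eps-\xi_r)(M_r-M_t)\mid\cF_t]\ge0.
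\]
Since $1+\eps-\xi_r\ge0$ and $h_t>0$, inequality \eqref{eq:support} and It\^o's formula give, on $\Gamma_t$,
\begin{align*}
0&\le\E[(1+\eps-\xi_r)(X_r-X_t)\mid\cF_t]\\
&=\E\Bigl[\int_t^r\bigl((1+\eps-\xi_s)b_s-\one_{\{s\le S\}}\xi_s\theta_s\sqrt{a_s}\bigr)\,ds\Bigm|\cF_t\Bigr].
\end{align*}
The stochastic integrals are martingales because $\xi$ and $\theta$ are bounded, $\E\int a\,dt<\infty$ and $\E\sup|X|<\infty$.

Now let $t$ be a Lebesgue point of the $L^1(\PP)$-valued map $s\mapsto(b_s,\theta_s\sqrt{a_s})$. Divide by $r-t$ and let $r\downarrow t$. We obtain $\eps b_t\ge\theta_t\sqrt{a_t}$ on $\Gamma_t$. As $\eps$ is arbitrary, $b_t\ge0$ and $\theta_t\sqrt{a_t}=0$ there. The first fact gives $c_t=0$ where $a_t=0$, and the second gives $c_t=0$ where $a_t>0$.

\emph{Step 4: conclusion.} Let $\bar x=\inf\{z:\psi(z)=m\}$, with $\inf\emptyset=+\infty$. By Step~2, for each $t<1$, almost surely,
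\begin{equation}\label{eq:bliss}
X_t>\bar x\ \Longrightarrow\ M_t=m\ \Longrightarrow\ X_1\ge\bar x.
\end{equation}
Since $\E M_0=0<m$, the event $A=\{X_0\le\bar x\}$ has positive probability. Let $T=\inf\{t:X_t>\bar x\}\wedge1$. On $A\cap\{T<1\}$, applying \eqref{eq:bliss} at rational times gives $X_1\ge\bar x=X_T$. By Lemma~\ref{lem:na}(ii), $X$ is then constant after $T$, so this event is null. Hence $X\le\bar x$ on $A$.

On $A\setminus\Gamma_t$ we thus have either $X_t\le\ell\le X_1$ or, by \eqref{eq:bliss}, $X_t\le\bar x\le X_1$. By Lemma~\ref{lem:na}(ii), $X$ is constant on $[t,1]$ on this event. Along each path, $a=b=0$ a.e.\ on the largest final interval on which $X$ is constant. Together with Step~3, this shows that $c=0$ a.e.\ on $[0,1]\times A$.
\end{proof}

\subsection{Dual Problem}

Let $\phi_1:\R\to[-\infty,\infty)$ be Borel, with $\phi_1\le Kw$ for some $K$. Define
\begin{align*}
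\phi_0(x)&=\sup\{\E\phi_1(X_1)-I(X):\ X\text{ admissible},\ X_0=x\},\\
-C^*(-\phi_1)&=\inf\{C(\eta)+\ip{\phi_1}{\eta}:\ \eta\in\cP,\ C(\eta)<\infty\}.
\end{align*}
Thus $\phi_0$ is the initial value of the control problem associated with the Hamilton--Jacobi--Bellman equation
\[
\partial_t\phi+\sup_{a\ge0,\ b\le\nu\sqrt a}\Bigl\{b\,\partial_x\phi+\tfrac12a\,\partial_{xx}\phi-F(t,x,b,a)\Bigr\}=0,\qquad\phi(1,\cdot)=\phi_1.
\]
This corresponds to the form of the dual in Corollary~1 of \citet{GLLN20}, and it remains meaningful for Borel data. The next lemma is a standard selection argument, as in \citet[Lemma~3.5]{TT13}.

\begin{lem}\label{lem:sel}
The function $\phi_0$ is universally measurable. If the supremum of $\E\phi_1(X_1)-I(X)$ over admissible strategies from $\rho_0$ is not $-\infty$, then $\phi_0^-\in L^1(\rho_0)$ and this supremum equals $\ip{\phi_0}{\rho_0}$.
\end{lem}
\begin{proof}
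See Appendix~\ref{app:sel}.
\end{proof}

Let $\Phi$ be the set of functions $\phi_1$ as above with $\phi_0\in L^1(\rho_0)$. For $\phi_1\in\Phi$ and a feasible strategy with terminal law $\rho_1$, the lemma gives
\begin{equation}\label{eq:weak}
-C^*(-\phi_1)-\ip{\phi_0}{\rho_0}\le C(\rho_1)+\ip{\phi_1}{\rho_1}-\ip{\phi_0}{\rho_0}\le C(\rho_1)+I(X).
\end{equation}
So the left side is at most $V$. We call $\phi_1$ an \emph{optimal potential} if the left side equals $V$.

\begin{thm}[Duality and attainment]\label{thm:main}
Suppose that
\begin{enumerate}
\item[(a)] $C$ is finite on $\cP$, or
\item[(b)] some feasible strategy saves cash.
\end{enumerate}
Then $V$ is finite and
\[
V=\max_{\phi_1\in\Phi}\Bigl\{-C^*(-\phi_1)-\int_\R\phi_0\,d\rho_0\Bigr\}.
\]
A maximizer can be chosen upper semicontinuous at all but countably many points. Given any maximizer $\phi_1$, a feasible strategy $X$ is optimal if and only if it maximizes $\E\phi_1(X_1)-I(X)$ among all admissible strategies from $\rho_0$ and its terminal law minimizes $C(\eta)+\ip{\phi_1}{\eta}$ on $\{C<\infty\}$.
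\end{thm}

\begin{proof}
In case (b), $C$ is finite at a law with a reserve, by Proposition~\ref{prop:save}. In both cases we may therefore let $\phi_1$ be the function given by Proposition~\ref{prop:sep} for $\lambda=1$.

The first inequality in \eqref{eq:sep} says that $-C^*(-\phi_1)\ge V$. It also shows that $\E\phi_1(X_1)>-\infty$ for feasible strategies. The second inequality and Lemma~\ref{lem:sel} then give $\phi_1\in\Phi$ and $\ip{\phi_0}{\rho_0}\le0$. So the dual value of $\phi_1$ is at least $V$, and it equals $V$ by \eqref{eq:weak}. Finally, for any maximizer, $X$ is optimal exactly when both inequalities in \eqref{eq:weak} are equalities.
\end{proof}

Case (a) requires no continuity of the penalty. Case (b) covers the three penalties used in the computations of \citet{GLLN20}, none of which is finite on $\cP$.

\begin{cor}
Suppose that $x_*>-\infty$. An optimal potential exists in each of the following cases:
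\begin{enumerate}
\item[(i)] $C$ is a positive multiple of the squared $L^2$ distance between densities, and $\bar\rho_1$ has a square-integrable density;
\item[(ii)] $C$ is a positive multiple of the relative entropy with respect to $\bar\rho_1$, and $\bar\rho_1((-\infty,x_*))>0$;
\item[(iii)] $C$ is the exact constraint, and some strategy that saves cash reaches $\bar\rho_1$.
\end{enumerate}
\end{cor}
\begin{proof}
In (i), withdraw to the uniform law on $[x_*-2,x_*-1]$. In (ii), withdraw to $\bar\rho_1$ conditioned on a bounded subset of $(-\infty,x_*)$ of positive mass. Condition (b) then holds in all three cases.
\end{proof}

The saving condition cannot be weakened.

\begin{cor}\label{cor:sharp}
Let $\eta$ be attainable, with $\eta((-\infty,x_*))>0$. An optimal potential exists for every convex penalty that is finite at $\eta$ if and only if some strategy that saves cash reaches $\eta$.
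\end{cor}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If there is no such strategy, then $\eta$ has no reserve, so the laws $\eta^s$ in \eqref{eq:segment} are unattainable for $s>s_0$. Put $C(\eta^s)=\sqrt{1-s_0}-\sqrt{s-s_0}$ for $s\in[s_0,1]$, and $C=+\infty$ elsewhere. Then $V=J(\eta)+C(\eta)$. An optimal potential would satisfy
\[
C(\eta^s)+\ip{\phi_1}{\eta^s}\ge V+\ip{\phi_0}{\rho_0}\ge C(\eta)+\ip{\phi_1}{\eta},\qquad s\in[s_0,1].
\]
Taking $s=s_0$ shows that $\phi_1\in L^1(\eta)$, so $s\mapsto\ip{\phi_1}{\eta^s}$ is finite and affine. We get $\sqrt{s-s_0}\le K(s-s_0)$, which fails as $s\downarrow s_0$.
\end{proof}

\section{Results for a Constant Sharpe Ratio}\label{sec:const}

In this section $\nu>0$ is constant and $\rho_0=\delta_{x_0}$. For $\eta\in\cP$, let $g_\eta$ be a nondecreasing function with $g_\eta(W_1)\sim\eta$. The distributional price of \citet{Dyb88} is
\[
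\pi(\eta)=\E[\xi\,g_\eta(W_1)]=\E\,g_\eta(W_1-\nu),\qquad\xi=e^{-\nu W_1-\nu^2/2}.
\]
By H\"older's inequality, $\pi$ is Lipschitz for the $p$-Wasserstein distance.

\subsection{Attainable and unattainable targets}

Parts (i) and (ii) below are the classical cost-efficiency argument. Part (iii) also has to control the running cost.

\begin{prop}\label{prop:price}
Let $\eta\in\cP$.
\begin{enumerate}
\item[(i)] If $\pi(\eta)>x_0$, then $\eta$ is unattainable.
\item[(ii)] If $\pi(\eta)=x_0$, then every admissible strategy from $x_0$ to $\eta$ has $c=0$ and $X_t=u(t,W_t)$, where $u(t,z)=\E\,g_\eta(z-\nu(1-t)+W_{1-t})$.
\item[(iii)] If $\pi(\eta)<x_0$, then $\eta$ has a reserve.
\end{enumerate}
\end{prop}

\begin{proof}
Let $X$ be admissible from $x_0$ to $\eta$. Under $\xi\PP$, the process $X_t+\int_0^tc_s\,ds$ is a martingale. Since $\xi$ is a strictly decreasing function of $W_1$, the Hardy--Littlewood inequality gives $\E[\xi X_1]\ge\pi(\eta)$, with equality only if $X_1=g_\eta(W_1)$ a.s. Hence
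\[
\pi(\eta)\le\E[\xi X_1]=x_0-\E\Bigl[\xi\int_0^1c_t\,dt\Bigr].
\]
This proves (i) and (ii).

For (iii), we first show that a compactly supported $\eta$ with $\pi(\eta)<x_0$ is attainable. The function $\tilde g(z)=\eps^{-1}\int_z^{z+\eps}g_\eta$ is bounded, nondecreasing and Lipschitz, and $\tilde g\ge g_\eta$. For small $\eps$ and for $T<1$ close to $1$, the payoff $\tilde g(W_T/\sqrt T)$ has price $\E\tilde g(W_1-\nu\sqrt T)<x_0$. Replicate it on $[0,T]$ and keep the surplus in cash. The replicating volatility is nonnegative and bounded. On $[T,1]$, withdraw to $g_\eta(W_T/\sqrt T)$. This strategy reaches $\eta$ at finite cost.

In general, $\pi(\eta)<x_0$ implies $\eta((-\infty,x_0))>0$. Let $\zeta$ be $\eta$ conditioned on that set. For small $s>0$, the measure $\eta'=(\eta-s\zeta)/(1-s)$ is a law with $\pi(\eta')<x_0$. Write
\[
\eta=(1-s)\eta'|_{[-R,R]}+\Bigl(\tfrac s2\zeta+(1-s)\eta'|_{\R\setminus[-R,R]}\Bigr)+\tfrac s2\zeta.
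\]
For large $R$, the first term is a multiple of an attainable law by the compact case. So is the second, by Lemma~\ref{lem:bet}(ii). Thus $\eta$ has a reserve.
\end{proof}

Condition (b) therefore holds exactly when $C$ is finite at some law of price less than $x_0$. It can fail only if the investor has no choice to make.

\begin{cor}
If two feasible strategies have wealth processes with different laws, then an optimal potential exists.
\end{cor}
\begin{proof}
Mix the two strategies with a fair coin at time zero. The mixture is feasible. If its terminal law had price $x_0$, its wealth would be $u(t,W_t)$, which is independent of the coin, and the two laws would agree. So the price is less than $x_0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Cost-efficient targets}

For the exact constraint, only the targets with $\pi(\bar\rho_1)=x_0$ remain. We write $\cN(m,s)$ for the normal law with mean $m$ and standard deviation $s$.

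\begin{thm}\label{thm:class}
Let $F(t,x,b,a)=f(b,a)$, where $f$ is smooth and convex on $\R^2$, and suppose that $k(s)=f(\nu s,s^2)$ satisfies $\inf_{s>0}k''(s)>0$. Let $C$ be the exact constraint at an attainable law $\bar\rho_1$. An optimal potential exists if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $\pi(\bar\rho_1)<x_0$;
\item[(ii)] $\bar\rho_1=\delta_{x_0}$;
\item[(iii)] $\bar\rho_1=\cN(x_0+\nu s,s)$ for some $s>0$ with $\partial_af(\nu s,s^2)\ge0$.
\end{enumerate}
In case \textup{(iii)}, the potential $\phi_1(x)=k'(s)x/\nu$ is optimal, and no bounded potential is optimal unless $k'(s)=0$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Case (i) follows from Theorem~\ref{thm:main}. In case (ii), take $\phi_1=0$ at $x_0$ and $\phi_1=-\infty$ elsewhere. In case (iii), the constraint $b\le\nu\sqrt a$ gives $a-s^2\ge2s(\sqrt a-s)\ge2s(b-\nu s)/\nu$. By convexity of $f$ and the sign of $\partial_af$,
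\[
f(b,a)\ge k(s)+\frac{k'(s)}{\nu}\,(b-\nu s).
\]
So the constant control $(\nu s,s^2)$ maximizes $\E\phi_1(X_1)-I(X)$ for the stated $\phi_1$. It also reaches $\bar\rho_1$, so equality holds throughout \eqref{eq:weak}.

\emph{Necessity.} Suppose that $\phi_1$ is optimal, that $\pi(\bar\rho_1)=x_0$, and that $g=g_{\bar\rho_1}$ is not constant. By Proposition~\ref{prop:price}, the only feasible strategy is $X_t=u(t,W_t)$. Hence $\phi_1\in L^1(\bar\rho_1)$, and $X$ maximizes $\E\phi_1(X_1)-I(X)$ among admissible strategies from $x_0$.

Put $L=\partial_t+\frac12\partial_{zz}$. On $(0,1)\times\R$, the volatility $\sigma=u_z$ is smooth, strictly positive and real analytic in $z$. Moreover $Lu=\nu\sigma$ and $L\sigma=\nu\sigma_z$. Define
\[
v(t,z)=\E\Bigl[\phi_1(g(W_1))-\int_t^1k(\sigma(r,W_r))\,dr\Bigm|W_t=z\Bigr].
\]
Let $(t,z)$ range over a compact subset of $(0,1)\times\R$, and let $(r,z')$, with $r\le1$, stay outside a neighbourhood of that subset. The heat kernel from $(t,z)$ to $(r,z')$, and each of its derivatives, is then bounded by a multiple of the kernel from $(0,0)$ to $(r,z')$. Both terms defining $v$ are integrable from $(0,0)$. Splitting $k(\sigma)$ with a smooth cutoff, we see that both are finite and smooth on $(0,1)\times\R$, and that $Lv=k(\sigma)$.

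Define $\phi(t,u(t,z))=v(t,z)$. On its open domain, $\phi$ is smooth, and
\begin{equation}\label{eq:hjb}
\phi_t+b\,\phi_x+\tfrac12a\,\phi_{xx}\le f(b,a)
\end{equation}
holds with equality for $(b,a)=(\nu\sigma,\sigma^2)$.

We claim that \eqref{eq:hjb} holds whenever $a\ge0$ and $b\le\nu\sqrt a$. If not, the strict reverse inequality holds for some $(b,a)$ on a compact rectangle $[t_1,t_2]\times[x_1,x_2]$ in the domain. The event $\{x_1<X_{t_1}<x_2\}$ has positive probability. On it, use the constant control $(b,a)$ from $t_1$ until the exit time $T$ from the rectangle. Then continue with $u(t,z_T+W_t-W_T)$, where $u(T,z_T)$ is the wealth at $T$. The new strategy is admissible, because the expected remaining cost is bounded on the rectangle. By It\^o's formula for $\phi$, it has a strictly larger value than $X$. This contradiction proves the claim.

Let $y(t,z)=\phi_x(t,u(t,z))$, so that $v_z=\sigma y$ and $y_z=\sigma\phi_{xx}$. The first-order condition in \eqref{eq:hjb} along the curve $s\mapsto(\nu s,s^2)$ is
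\begin{equation}\label{eq:foc}
k'(\sigma)=\nu y+y_z.
\end{equation}
Differentiating $Lv=k(\sigma)$ in $z$ gives
\[
\sigma_z(\nu y+y_z)+\sigma Ly=k'(\sigma)\sigma_z,
\]
so $Ly=0$. Applying $L$ to \eqref{eq:foc}, we obtain
\[
\sigma_z\,\bigl[\,2\nu k''(\sigma)+\partial_z\bigl(k''(\sigma)\bigr)\bigr]=0.
\]
Suppose that $\sigma(t,\cdot)$ is not constant for some $t$. By analyticity the bracket vanishes for all $z$, so $k''(\sigma(t,z))$ is a multiple of $e^{-2\nu z}$. This contradicts $\inf k''>0$. Hence $\sigma_z\equiv0$, and $L\sigma=0$ shows that $\sigma$ is a constant $s>0$. Thus $\bar\rho_1=\cN(x_0+\nu s,s)$.

Equation \eqref{eq:foc} now gives $y=k'(s)/\nu+\beta(t)e^{-\nu z}$ for some function $\beta$. In particular $\phi_{xx}\to0$ as $z\to+\infty$. Increasing $a$ with $b=\nu s$ fixed respects the constraint, so \eqref{eq:hjb} yields $\frac12\phi_{xx}\le\partial_af(\nu s,s^2)$. Therefore $\partial_af(\nu s,s^2)\ge0$. Finally, if $k'(s)\ne0$, then $v_z=sy$ has a nonzero limit at $+\infty$. So $v(t,\cdot)$ is unbounded, and hence so is $\phi_1$.
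\end{proof}

\subsection{The quadratic cost}

The first numerical examples of \citet{GLLN20} use $x_0=5$, $\nu=1$ and $f(b,a)=(a-0.2)^2+(b-0.2)^2$. Assumption~\ref{as:F} holds with $p=q=2$. We have $k''(s)=12s^2+1.2$ and $\pi(\cN(m,s))=m-s$. For the exact constraint, the results above give the following.

\begin{center}
\begin{tabular}{lll}
Target & Price & Outcome\\\hline
$\cN(5.4,0.6)$ & $4.8$ & an optimal potential exists\\
$\cN(6,1)$ & $5$ & $V=1.28$, and $\phi_1(x)=4.8x$ is optimal\\
$\cN(5+s,s)$, $0<s<\sqrt{0.2}$ & $5$ & attainable, with no optimal potential\\
law of $5e^{\alpha W_1+\alpha-\alpha^2/2}$, $\alpha>0$ & $5$ & attainable, with no optimal potential\\
$\cN(6.5,1)$ & $5.5$ & unattainable
\end{tabular}
\end{center}

The fourth target is the terminal law of a constant-proportion portfolio, so attainment can fail for very natural targets. The second is the leading example of that paper. It has no bounded optimal potential, which shows that the class of bounded potentials has to be enlarged for attainment to hold.

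\section{Conclusion}

We have shown that the dual of the portfolio problem has a maximizer, with no duality gap, for Borel costs of power growth and convex penalties. It is enough that the penalty be finite or that one feasible portfolio save cash. Every optimal portfolio then maximizes a single expected utility net of running costs, with no constraint on its terminal law. With a constant Sharpe ratio and a deterministic initial wealth, the saving condition becomes a strict budget inequality. For the costs of Theorem~\ref{thm:class}, we have also decided every case in which the budget holds with equality.

\appendix
\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:na}}\label{app:na}

Admissibility gives $\E\int(|b|^p+a^q)\,dt<\infty$. By the Burkholder--Davis--Gundy (BDG) inequality, the variable $N^*=\sup_t|\int_0^t\sqrt a\,dW|$ is in $L^{2q}$. The moment bound follows from
\[
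X_t^+\le X_0^++\|\nu\|_\infty\int_0^1\sqrt{a_s}\,ds+N^*,\qquad
X_t^-\le X_0^-+\int_0^1b_s^-\,ds+N^*.
\]
Let $\theta=b^+/\sqrt a$, with $\theta=0$ where $a=0$. By \eqref{eq:sde}, $0\le\theta\le\|\nu\|_\infty$, and
\begin{equation}\label{eq:theta}
dX_t=-b_t^-\,dt+\sqrt{a_t}\,(dW_t+\theta_t\,dt).
\end{equation}
Let $\xi$ be the stochastic exponential of $-\int\theta\,dW$, and put $\Q=\xi_1\PP$. For $n\ge1$ we have $\E[(\xi_1/\xi_T)^n\mid\cF_T]\le\exp(n^2\|\nu\|_\infty^2/2)$, so H\"older's inequality gives \eqref{eq:holder}. Under $\Q$, the process $X$ is a local supermartingale and $\sup_t|X_t|$ is integrable. It is therefore a supermartingale. This gives (i). It also gives (ii), because $\one_A(X_{t\vee T}-X_T)$ is then a nonnegative supermartingale started at zero. \qed

\subsection{Proof of Lemma~\ref{lem:bet}}\label{app:bet}

We combine Skorokhod's randomized two-point embedding with a change of time. Time-changed embeddings were used to bound transport costs by \citet{HT19}.

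(i) Let $\mu_{\alpha,\beta}$ be the centred law on $\{-\alpha,\beta\}$. By symmetry, assume $0<\alpha\le\beta$. On $[0,\tau)$ take the clock $\vartheta(s)=\beta^2s/(\tau-s)$, which satisfies $\vartheta'=\tau^{-1}\beta^2(1+\vartheta/\beta^2)^2$. Use $b=0$ and $a=\vartheta'$ until the gain leaves $(-\alpha,\beta)$, and then hold cash. The gain at time $\tau$ has law $\mu_{\alpha,\beta}$.

Measured on the clock $\vartheta$, the exit time $T$ is that of a Brownian motion. The BDG and Doob inequalities give $\E T^n\le K_n\alpha\beta^{2n-1}$ for real $n\ge1$. Consequently
\begin{align*}
\E\int_0^\tau a_s^q\,ds
&\le\tau^{1-q}\beta^{2q-2}\,\E\bigl[T(1+T/\beta^2)^{2q-2}\bigr]\\
&\le K\tau^{1-q}\alpha\beta^{2q-1}
\le K\tau^{1-q}\int|z|^{2q}\,\mu_{\alpha,\beta}(dz).
\end{align*}
Every centred law $\mu\ne\delta_0$ is the mixture
\[
\mu=\mu(\{0\})\delta_0+\iint_{\alpha,\beta>0}\mu_{\alpha,\beta}\,\frac{\alpha+\beta}{\int z^+\,\mu(dz)}\,\mu(-d\alpha)\,\mu(d\beta),
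\]
and the mixing measure depends measurably on $\mu$.

Given $X_t=x$, apply this to the conditional law of $Z-Z_0$ given $Z_0=x$. This produces a martingale on $[t,t+\tau]$ with $(X_t,X_{t+\tau})\sim(Z_0,Z)$. Next, draw a point from the conditional law of $Y$ given $(Z_0,Z)$, and withdraw to it during $[t+\tau,t+2\tau]$. The withdrawal has $\E\int|b|^p\,ds=\tau^{1-p}\E(Z-Y)^p$. Throughout both periods,
\[
\E w(X_s)\le K\,\E\bigl[w(Z_0)+|Z-Z_0|^{2q}+(Z-Y)^p\bigr].
\]
Since $\tau\le1$, the upper bound on $F$ gives \eqref{eq:bet}.

(ii) Take independent $Z_0\sim\rho$ and $Y\sim\eta$. Put $Y'=\max(Y,x_1-1)$ and $Z=Z_0+Y'-\E Y'$. By hypothesis $\E Y'\le x_1\le Z_0$, so $Z\ge Y$. Apply (i) with $t=0$ and $\tau=1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\emph{Step 1: reduction to a wealth bounded below.} We reduce to the case in which $X_t\ge y$ for all $t$, for some $y$ with $\psi(y)>-\infty$.

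Let $\ell=\inf\{z:\psi(z)>-\infty\}$. If $\ell$ and $\psi(\ell)$ are finite, take $y=\ell$ and use Lemma~\ref{lem:na}(i). Otherwise $y_0>\ell$ and $X_1>\ell$ a.s., and the $\Q$-supermartingale property gives $\min_tX_t>\ell$ a.s. In this case, fix $\kappa\in(1,p)$ and, with $K$ such that $\psi\le Kw$, set
\[
\Psi=\bigl((K+1)w-\psi\bigr)^{1/\kappa}.
\]
Then $\Psi\ge1$, $\Psi^\kappa\ge\psi^-$, and $\E\Psi(X_1)^\kappa<\infty$. Also $\Psi\ge w^{1/\kappa}$ grows faster than linearly. So for each $n$ we can choose $y_n$ with
\begin{equation}\label{eq:contact}
\Psi(y_n)\le\Psi(z)+n(z-y_n)+\tfrac12\qquad\text{for all }z\in\R.
\end{equation}
We have $\psi(y_n)>-\infty$ and $\ell\le y_n\le z+\Psi(z)/n$ for all $z$. Hence $y_n\to\ell$, and $y_n<y_0$ for large $n$.

Let $A_n$ be the event that $X$ hits $y_n$, and let $T_n$ be the hitting time, set equal to $1$ off $A_n$. Then $\PP(A_n)\to0$. Put $z=X_1$ in \eqref{eq:contact} and take the conditional $\Q$-expectation given $\cF_{T_n}$. By Lemma~\ref{lem:na}, on $A_n$,
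\[
\tfrac12\Psi(y_n)\le\E_\Q[\Psi(X_1)\mid\cF_{T_n}]\le K_\kappa\,\E[\Psi(X_1)^\kappa\mid\cF_{T_n}]^{1/\kappa}.
\]
It follows that
\[
\psi^-(y_n)\,\PP(A_n)\le K\,\E[\Psi(X_1)^\kappa\one_{A_n}]\longrightarrow0.
\]
Thus $\liminf_n\E\psi(X_{T_n})\ge\E\psi(X_1)$. The strategy that holds cash after $T_n$ costs at most $I(X)+K\E[\one_{A_n}\sup_tw(X_t)]$, which tends to $I(X)$. We may replace $X$ by this strategy for a large $n$, and take $y=y_n$.

\emph{Step 2: a fair bet and a withdrawal on the last interval.} Let $t_0=1-2\tau$, and let $\theta$ be as in \eqref{eq:theta}. Let $\xi$ be the stochastic exponential of $-\int_{t_0}^\cdot\theta\,dW$, and put $S=\inf\{t\ge t_0:\xi_t=2\}\wedge1$. The probability $\Q_\tau=\xi_S\PP$ agrees with $\PP$ on $\cF_{t_0}$ and satisfies $\Q_\tau\le2\PP$. By the BDG inequality,
\begin{equation}\label{eq:rare}
\PP(S<1)\le\E|\xi_S-1|^{2n}\le K_n\tau^n\qquad\text{for every }n\ge1.
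\end{equation}
Define
\[
Z=X_S+\int_{t_0}^Sb_t^-\,dt,\qquad Y=X_1\one_{\{S=1\}}+y\one_{\{S<1\}}.
\]
Then $y\le Y\le Z$. By \eqref{eq:theta} and Girsanov's theorem, $\E_{\Q_\tau}[Z-X_{t_0}\mid\cF_{t_0}]=0$. The BDG and H\"older inequalities give
\begin{align*}
\tau^{1-q}\,\E_{\Q_\tau}|Z-X_{t_0}|^{2q}&\le K\,\E\int_{t_0}^1a_t^q\,dt,\\
\tau^{1-p}\,\E_{\Q_\tau}(Z-Y)^p&\le K\,\E\int_{t_0}^1|b_t|^p\,dt+K\tau^{1-p}\,\E\bigl[\one_{\{S<1\}}\sup_t(X_t-y)^p\bigr].
\end{align*}
Both right sides tend to zero with $\tau$. For the last term, use H\"older's inequality and \eqref{eq:rare}, noting that $\sup_t(X_t-y)\in L^{2q}$ and $p<2q$. Also $\tau\E w(X_{t_0})\to0$. So the bound \eqref{eq:bet} for $(X_{t_0},Z,Y)$ under $\Q_\tau$ tends to zero. Finally, \eqref{eq:rare} and dominated convergence give $\E_{\Q_\tau}\psi(Y)\to\E\psi(X_1)$.

Fix $\tau$ so small that this bound is less than $\eps/2$ and $\E_{\Q_\tau}\psi(Y)>\E\psi(X_1)-\eps/2$.

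\emph{Step 3: rounding down.} We work under $\Q_\tau$. By Lusin's theorem, there is a compact set $E\subset[y,\infty)$ on which $\psi$ is finite and continuous, and which contains $Y$ with probability as close to one as we wish. On $\{Y\in E\}$, let $Y'$ be the least point of $E\cap[j/n,(j+1)/n]$, where $j=\lfloor nY\rfloor$. Elsewhere let $Y'=y$.

Then $Y'\le Y$, and $Y'$ takes finitely many values $z_i$, with probabilities $m_i>0$. By choosing first $E$ and then $n$, we make $\E_{\Q_\tau}|Y-Y'|^p$ and $\E_{\Q_\tau}|\psi(Y)-\psi(Y')|$ as small as we like. This gives the first inequality of the proposition.

Given probabilities $\gamma_i$ on $(z_i-\delta,z_i]$, let $Y''$ have conditional law $\gamma_i$ on $\{Y'=z_i\}$. Then $Y'-\delta<Y''\le Y'\le Z$. If $\delta$ and the rounding error are small enough, the bound \eqref{eq:bet} for $(X_{t_0},Z,Y'')$ is less than $\eps$, whatever the $\gamma_i$. Follow $X$ up to time $t_0$ and continue by Lemma~\ref{lem:bet}(i). The terminal law is $\sum_im_i\gamma_i$. Since $F\ge0$, the total cost is at most $I(X)+\eps$. \qed

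\subsection{Proof of Lemma~\ref{lem:sel}}\label{app:sel}

Identify a strategy with the law of $(X,B,A)=(X,\int b\,dt,\int a\,dt)$ on $C([0,1];\R^3)$. The laws of admissible strategies are described by the following conditions:
\begin{itemize}
\item $B$ and $A$ are absolutely continuous, start at zero, and have derivatives that satisfy the constraint in \eqref{eq:sde};
\item the cost and $\E w(X_0)$ are finite;
\item $N=X-X_0-B$ and $N^2-A$ are martingales.
\end{itemize}
Indeed, the Brownian motion can be recovered on an extension of the space. The martingale properties amount to countably many integral identities. Hence these laws form a Borel set, on which $\E\phi_1(X_1)-I(X)$ is a Borel function. For the same reason, the conditional law given $\cF_r$ of an admissible strategy is a.s.\ that of an admissible strategy on $[r,1]$ started from $X_r$.

A supremum of a Borel function over the sections of a Borel set is universally measurable and has universally measurable $\eps$-optimal selectors \citep[Propositions~7.47 and~7.50]{BS78}. So $\phi_0$ is universally measurable, and we can select admissible laws $P_x$, started from $x$, with value at least $\min(\phi_0(x)-\eps,1/\eps)$.

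Let $X$ be any admissible strategy from $\rho_0$ with $\E\phi_1(X_1)>-\infty$. Conditioning on $\cF_0$ gives
\[
\phi_0(X_0)\ge\E\Bigl[\phi_1(X_1)-\int_0^1F(t,X_t,b_t,a_t)\,dt\Bigm|\cF_0\Bigr].
\]
Hence $\phi_0^-\in L^1(\rho_0)$, and the supremum is at most $\ip{\phi_0}{\rho_0}$. For the reverse inequality, use $P_x$ at those initial points $x$ where its cost is at most $n$, and use $X$ at the others. The resulting strategy is admissible. Letting $n\to\infty$ and then $\eps\to0$ completes the proof. \qed

\end{document}
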